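\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EPP}{\mathrm{EPP}}
\newcommand{\ES}{\textup{-EXPSPACE}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\rdy}{\mathit{ready}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\Str}{\mathfrak{A}}

\title{On the Cost of Quantifier-Free Postconditions in Dynamic First-Order Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic First-Order Epistemic Logic (DFOEL) describes how events change first-order structures and what agents know about them. Neyrand and Pinchinat showed that planning over automatic structures is decidable for non-modal action models with quantifier-free postconditions. We determine the cost of this problem, for models whose worlds share one encoding of the domain and whose automata are given as lists of transitions. For goals of modal depth $d$, with $q\ge1$ nested quantifier blocks in goals and preconditions, it is $\max(d+2,q)\ES$-complete. Thus the exponentials due to knowledge and those due to quantifiers do not add up. Allowing each history $r$ events whose postconditions have one level of quantifiers replaces $q$ by $q+r$. For instances of arity $k$ and size $k^{O(1)}$, the worst-case length of a shortest plan is a tower of $d+3$ exponentials with $(1+o(1))k\log_2 k$ on top, for all fixed $d,q,r$.
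\end{abstract}

\section{Introduction}

Epistemic planning \cite{BA11} asks for a sequence of events after which a statement about the knowledge of some agents holds. The problem is undecidable in general. It is decidable when pre- and postconditions are propositional \cite{YWL13}, in $(d+1)$-fold exponential time for goals of modal depth $d$ \cite{AMP14}. In the related problem of model checking knowledge and time, each alternation of knowledge operators costs exactly one exponential \cite{BMM19}.

Dynamic First-Order Epistemic Logic (DFOEL) replaces valuations by first-order structures \cite{LAR20}. Over finite domains, planning with non-modal action models remains decidable \cite{LR20}. Neyrand and Pinchinat \cite{NP22} moved to infinite domains presented by automata. They showed that non-modal planning is then undecidable, but decidable if postconditions are quantifier-free. The reason for decidability is that all relations met along histories lie in a finite Boolean algebra, generated by the initial relations with their variables substituted in all possible ways. Their last example goes a step further, and allows a quantified event to occur a bounded number of times.

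No complexity bound is given in \cite{NP22}, and we know of none since. Their procedure looks wasteful in two places. First, the bound on the Boolean algebra is triply exponential in the arity, whereas an explicit finite domain has only doubly exponentially many interpretations. Second, modalities are translated into quantifiers, so the generic algorithm for automatic structures pays for alternations of both kinds in a single tower.

In this paper we show that the first cost is unavoidable and that the second can be avoided. Throughout, action models are non-modal, all worlds share one encoding of the domain, and automata are given as lists of transitions. Let $d$ bound the modal depth of the goal, and let $q\ge1$ bound the nesting of quantifier blocks in the goal and the preconditions. Let each history contain at most $r$ events whose postconditions have one level of quantifiers, all other postconditions being quantifier-free. The case $r=0$ is the decidable problem of \cite{NP22}. For fixed $d,q,r$ we prove the following.
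\begin{itemize}
\item Plan existence is $\max(d+2,\,q+r)\ES$-complete. Bounding the arity by a constant $k\ge2$ removes exactly one exponential (Theorem~\ref{th:complexity}).
\item For instances of arity $k$ and size $k^{O(1)}$, the worst-case length of a shortest plan is a tower of $d+3$ exponentials topped by $(1+o(1))k\log_2k$ (Theorem~\ref{th:length}).
\end{itemize}
For comparison, function-free classical planning over explicitly listed objects is EXPSPACE-complete \cite{ENS95}. Model checking $\Sigma_q$ sentences over automatic structures is $(q-1)\ES$-complete \cite{Kus09}; see also \cite{HP23}. With unbounded arity, quantifier-free updates thus exceed both bounds even when the goal is non-modal.

Several of our tools are classical. We use the knowledge trees of van der Meyden \cite{Mey98}, nested counters in the manner of Stockmeyer \cite{Sto74}, and Kozen's way of sharing one check among many automata \cite{Koz77}. The use of types of tuples as memory cells goes back to Abiteboul and Vianu \cite{AV95}. Our contributions are a memory of $2^{k!}$ cells operated by quantifier-free updates of arity $k$, an algorithm that keeps the two towers apart, and the matching lower bounds.

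Section~\ref{sec:dfoel} recalls the framework. Section~\ref{sec:planning} defines the planning problem, proves the upper bounds (Sections~\ref{sec:short} and~\ref{sec:space}), and then proves the lower bounds (Sections~\ref{sec:rules} to~\ref{sec:quant}). Section~\ref{sec:conclusion} concludes.

\section{Dynamic First-Order Epistemic Logic}\label{sec:dfoel}

We follow \cite{NP22}. Signatures are finite and relational, and predicates of arity $0$ are called \emph{propositions}. We let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. The class $i\ES$ consists of the problems decidable in space $\exp_i(n^{O(1)})$. Hardness refers to polynomial-time many-one reductions.

\subsection{Preliminaries on first-order epistemic logic}

\begin{definition}
Formulas are given by
\[\varphi::=P(x_1,\dots,x_j)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists\bar x\,\varphi\mid K_a\varphi,\]
where $a$ is an agent and $\bar x$ is a tuple of variables. The \emph{modal depth} of a formula is the largest number of operators $K_a$ on a branch of its syntax tree. Its \emph{block depth} is the largest number of blocks $\exists\bar x$ on a branch.
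\end{definition}

We use the usual abbreviations, including $\widehat K_a=\neg K_a\neg$.

\begin{definition}
An \emph{epistemic model} has a nonempty domain $D$, a finite set of worlds, a binary relation $R_a$ on worlds for each agent $a$, and a structure $I_w$ with domain $D$ for each world $w$. The formula $K_a\varphi$ holds at $w$ under an assignment if $\varphi$ holds under the same assignment at every $w'$ with $wR_aw'$. The other constructs are evaluated as in first-order logic.
\end{definition}

Our running example will grow into the memory of Section~\ref{sec:memory}.

\begin{example}\label{ex:address}
Let $k\ge2$ and $D=\{0,1\}^*$. We view $k$ words of equal length as one word of columns in $\{0,1\}^k$. Let $\mathbf 0$ be the zero column and $\mathbf 1_i$ the column whose only $1$ is in row $i$. The predicate $A(y_1,\dots,y_k)$ holds if the words have equal length, all columns are among $\mathbf 0,\mathbf 1_1,\dots,\mathbf 1_k$, and $\mathbf 1_1\mathbf 1_2\cdots\mathbf 1_k$ occurs as a factor. An automaton with $k+1$ states and $3k+2$ transitions recognizes $A$.

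For a permutation $\pi\in S_k$, let $A_\pi(\bar y)$ stand for $A(y_{\pi(1)},\dots,y_{\pi(k)})$. The \emph{address} of $\bar y$ is the set of those $\pi$ for which $A_\pi(\bar y)$ holds.
\end{example}

\begin{lemma}\label{lem:address}
Every subset of $S_k$ is the address of some tuple.
\end{lemma}
\begin{proof}
Let $B_\rho=\mathbf 1_{\rho(1)}\cdots\mathbf 1_{\rho(k)}\mathbf 0$. Given $J\subseteq S_k$, let $\bar y$ be the concatenation of the blocks $B_\rho$ for $\rho\in J$. Passing to $(y_{\pi(1)},\dots,y_{\pi(k)})$ turns $B_\rho$ into $B_{\pi^{-1}\rho}$. The factor $\mathbf 1_1\cdots\mathbf 1_k$ cannot cross a zero column, so it occurs if and only if $\pi\in J$.
\end{proof}

\subsection{Action models and the epistemic model of histories}

\begin{definition}
A \emph{non-modal action model} has a finite set of events and a binary relation $Q_a$ on events for each agent. Each event $e$ has a first-order sentence $\pre(e)$ and, for each predicate $P$ of arity $j$, a first-order formula $\post(e)(P)(x_1,\dots,x_j)$. The event is \emph{quantified} if one of its postconditions contains a quantifier.
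\end{definition}

We write postconditions as assignments $P:=\varphi$, and omit those that leave $P$ unchanged.

\begin{definition}
Every world is a \emph{history}. If $h$ is a history and $I_h\models\pre(e)$, then $e$ is \emph{executable} at $h$ and $he$ is a history. The structure $I_{he}$ interprets $P$ as the relation that $\post(e)(P)$ defines in $I_h$. Agent $a$ relates $we_1\cdots e_\ell$ to $w'e'_1\cdots e'_\ell$ if $wR_aw'$ and $e_iQ_ae'_i$ for all $i$. We write $R_a$ for this relation too, and evaluate formulas at histories as at worlds.
\end{definition}

\begin{example}\label{ex:permute}
Add a predicate $X$ of arity $k$ to Example~\ref{ex:address}. Consider the assignment $X:=A$ and the $k-1$ assignments
\[X(\bar y):=X(y_1,\dots,y_{i+1},y_i,\dots,y_k).\]
Adjacent transpositions generate $S_k$. So for every $\pi$, a sequence of $O(k^2)$ such assignments, found by sorting $\pi$, has the effect $X:=A_\pi$.
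\end{example}

\section{The Cost of Epistemic Planning in DFOEL}\label{sec:planning}

\subsection{Automatic presentations and the planning problem}

An \emph{automatic} epistemic model is given by a nondeterministic automaton for a domain $D\subseteq\Sigma^*$, and by one for each predicate of positive arity in each world. The latter read the components of a tuple in parallel, padded with $\Box$ to equal length. Propositions are given by their truth values. Automata are lists of transitions and need not be complete. Arities are written in unary.

We write $\Str$ for the structure with domain $D$ that has one relation $P^w$ for each predicate $P$ and world $w$. It is automatic because all worlds use the same encoding of $D$. The definition in \cite{NP22} only asks that each $I_w$ be automatic, but some compatibility between encodings is needed. Indeed, two indistinguishable worlds carrying B\"uchi arithmetic in bases $2$ and $3$, marked by a proposition, let goals express the theory of $(\mathbb N,+,V_2,V_3)$, which is undecidable \cite{Vil92}.

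\begin{definition}[The problem $\EPP(d,q,r)$]
Fix $d,r\ge0$ and $q\ge1$.
\begin{itemize}
\item[] \textbf{Input:} an automatic epistemic model, a world $w$, a non-modal action model, and a goal sentence of modal depth at most $d$. The goal and the preconditions have block depth at most $q$. The postconditions have block depth at most $1$.
\item[] \textbf{Budget:} in every history, a quantified event is executable only if fewer than $r$ quantified events have occurred.
\item[] \textbf{Output:} whether there is a \emph{plan}, that is, a sequence $e_1\cdots e_\ell$ such that $we_1\cdots e_\ell$ is a history satisfying the goal.
\end{itemize}
\end{definition}

The budget can be enforced by $r$ extra propositions, so this is a special case of the non-modal problem of \cite{NP22}. Their decidable problem is the union of the problems $\EPP(d,q,0)$.

In the next two subsections, $n$ is the size of the instance and $k\ge1$ bounds the arities. The number $p$ bounds the numbers of predicates, worlds, events and agents, and $\kappa=pk^k$.

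\subsection{An upper bound on the length of plans}\label{sec:short}

Here the implicit constants depend only on $d$ and $r$. The first lemma is a quantitative form of the Boolean algebra argument of \cite{NP22}.

\begin{lemma}\label{lem:summary}
Each history $h$ has a \emph{summary} $\sigma(h)$ of $2^{O(\kappa)}$ bits, which records the number of its quantified events and has the following properties.
\begin{enumerate}
\item $\sigma(he)$ can be computed from $\sigma(h)$ and $e$.
\item From $\sigma(h)$ and an atomic formula, one can compute a formula of block depth at most $r$ that defines over $\Str$ the value of this atomic formula at $h$. Its bound variables come from a fixed set of $rn$ fresh variables.
\end{enumerate}
Both computations take time polynomial in $n+2^\kappa$.
\end{lemma}
\begin{proof}
For $j\le k$ there are at most $\kappa$ atomic formulas in the variables $x_1,\dots,x_j$. A \emph{table} $\theta$ gives, for each predicate $P$ of arity $j$, the truth table of a Boolean function $\theta(P)$ of these atomic formulas. It has at most $p2^\kappa$ bits.

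The effect of a sequence of unquantified events is described by a table. For the empty sequence, $\theta(P)$ is $P(x_1,\dots,x_j)$. To append $e$, replace each atomic formula $P'(\bar z)$ of $\post(e)(P)$ by $\theta(P')$, with $\bar z$ substituted for its variables.

Let $h$ start from $w$, and let $g_1,\dots,g_s$ be its quantified events, where $s\le r$. Put $\sigma(h)=(w,\theta_0,g_1,\theta_1,\dots,g_s,\theta_s)$, where the tables describe the sequences before, between and after the $g_i$. Item 1 follows.

For item 2, write the tables in disjunctive normal form. Substitute $\theta_s$, $\post(g_s)$, \dots, $\post(g_1)$, $\theta_0$ in turn, and finally replace each $P$ by $P^w$. To avoid capture, use a separate set of $n$ fresh bound variables for each $g_i$. There are at most $2r+1$ rounds of substitution, and only those for the $g_i$ add a level of quantifiers.
\end{proof}

In particular, $\sigma(h)$ determines which events are executable at $h$. Following \cite{Mey98}, define
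\[\tau_0(h)=\sigma(h),\qquad \tau_{i+1}(h)=\Bigl(\sigma(h),\ \bigl(\{\tau_i(h')\mid hR_ah'\}\bigr)_a\Bigr).\]
We view $\tau_i(h)$ as a tree with root $\sigma(h)$ and a set of $a$-children for each agent $a$.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item $\tau_i(he)$ is determined by $\tau_i(h)$ and $e$.
\item For the goal $\varphi$ and $\tau=\tau_d(h)$, there is a first-order sentence $\varphi^\tau$ such that $h\models\varphi$ if and only if $\Str\models\varphi^\tau$. It has block depth at most $q+r$ and at most $(r+1)n$ variables. It can be computed in time polynomial in $n+2^\kappa+|\tau|$.
\item $\tau_d$ takes at most $\exp_{d+2}(O(\kappa))$ values, each of size $\exp_{d+1}(O(\kappa))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The root is updated by Lemma~\ref{lem:summary}. The new $a$-children are obtained recursively, by updating each $a$-child with each event $e'$ that is executable at its root and satisfies $eQ_ae'$.

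(2) Translate atomic formulas by Lemma~\ref{lem:summary}, using the root of $\tau$. Let $(K_a\psi)^\tau$ be the conjunction of the formulas $\psi^{\tau'}$ over the $a$-children $\tau'$ of $\tau$. Let the translation commute with $\neg$, $\wedge$ and $\exists\bar x$. It is correct under every assignment, by induction. Modalities add neither blocks nor variables. Each occurrence of a subformula is translated at most once at each node of $\tau$.

(3) Let $t_i$ be the number of values of $\tau_i$, and $s_i$ their largest size when sets are listed without repetition. Then $s_0=2^{O(\kappa)}$ and $t_0\le\exp_2(O(\kappa))$. The bounds follow from $t_{i+1}\le t_02^{pt_i}$ and $s_{i+1}=O(s_0+pt_is_i)$.
\end{proof}

If two prefixes of a plan have the same tree $\tau_d$, the events between them can be deleted. This gives the following.

\begin{proposition}\label{prop:short}
Every positive instance of $\EPP(d,q,r)$ has a plan of length at most $\exp_{d+2}(c\,p\,k^k)$, where $c$ depends only on $d$ and $r$.
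\end{proposition}

\subsection{Quantifiers and modalities do not add up}\label{sec:space}

The sentence $\varphi^\tau$ is very long, so compiling it into an automaton would put one tower on top of the other. However, it has few variables. We therefore build automata that depend only on the number of variables, and evaluate the sentence on their states.

\begin{lemma}\label{lem:eval}
Fix $j\ge1$. Given $\Str$ and a sentence $\psi$ of block depth at most $j$ with at most $m\ge1$ variables, one can decide whether $\Str\models\psi$ in space polynomial in $|\psi|+\exp_{j-1}(O(nm^k))$.
\end{lemma}
\begin{proof}
Let $\Lambda=(\Sigma\cup\{\Box\})^m$, with one track for each variable. A word over $\Lambda$ is \emph{valid} if each track lies in $D\Box^*$. It then encodes an assignment. Modify the given automata so that they ignore trailing columns made only of $\Box$.

For $u\in\Lambda^*$, let $z_0(u)$ list the set of states reached by the domain automaton on each track, and the set reached by the automaton of each atomic formula on the tracks of its arguments. This takes $b_0=O(nm^k)$ bits. It tells whether $u$ is valid and, if so, which atomic formulas hold. Next, let $z_{i+1}(u)$ consist of $z_i(u)$ and, for each set $V$ of variables, of
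\[Y_V(u)=\{z_i(u')\mid u'\in\Lambda^{|u|}\text{ agrees with }u\text{ on the tracks outside }V\}.\]
This takes $b_{i+1}=b_i+2^m2^{b_i}$ bits, so $b_i\le\exp_i(O(nm^k))$.

The value $z_i(u\lambda)$ depends only on $z=z_i(u)$ and the letter $\lambda$, and we write it $z\cdot\lambda$. This is clear for $i=0$, and follows inductively from
\[Y_V(u\lambda)=\{z\cdot\lambda'\mid z\in Y_V(u),\ \lambda'\text{ agrees with }\lambda\text{ outside }V\}.\]
At level $i$, these transitions are computed in space polynomial in $n+b_i$.

Let $u$ be valid. We evaluate a formula of block depth at most $i$ from $z_i(u)$ by recursion. Atomic formulas and connectives are immediate. Consider $\exists\bar x\,\chi$, and let $V$ be the set of variables in $\bar x$. Take the valid words $u'v$ in which $u'$ has length $|u|$ and agrees with $u$ outside $V$, and $v$ has only $\Box$ outside $V$. They encode exactly the assignments that agree with that of $u$ outside $V$. Hence $\exists\bar x\,\chi$ holds if and only if such a word $v$ leads from an element of $Y_V(u)$ to a valid state of level $i-1$ at which $\chi$ holds. This is a reachability question, which Savitch's algorithm solves in space polynomial in the size of a state. The recursion has depth at most $|\psi|$.

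Finally, $\psi$ is a Boolean combination of propositions and of sentences $\exists\bar x\,\chi$ with $\chi$ of block depth at most $j-1$. Such a sentence holds if and only if $\chi$ holds at some valid state reachable from $z_{j-1}(\varepsilon)$. So no state of level $j$ is needed.
\end{proof}

\begin{proposition}\label{prop:upper}
$\EPP(d,q,r)$ is in $\max(d+2,q+r)\ES$. With bounded arity, it is in $\max(d+1,q+r-1)\ES$.
\end{proposition}
\begin{proof}
Guess a plan one event at a time, storing only the current tree $\tau_d$. Translate the preconditions by Lemma~\ref{lem:summary} and the goal by Lemma~\ref{lem:tree}. Evaluate them by Lemma~\ref{lem:eval}, with $j=q+r$ and $m=(r+1)n$. The space used is polynomial in
\[n+\exp_{d+1}(O(pk^k))+\exp_{q+r-1}(O(nm^k)).\]
Both $pk^k$ and $nm^k$ are at most $2^{n^{O(1)}}$, and both are $n^{O(1)}$ when $k$ is bounded. Savitch's theorem removes the guessing.
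\end{proof}

\subsection{Consistent words}\label{sec:rules}

Both lower bounds start from the same problem on words. Positions are numbered from $0$.

\begin{definition}
A \emph{rule} is a set $T\subseteq\Gamma^3$, where $\Gamma$ is a finite alphabet containing a letter $\flat$. For $u\in\Gamma^*$, put $u[t]=\flat$ when $t<0$. For $M\ge1$, the word $u$ is \emph{$(T,M)$-consistent} if
\[(u[t-M],\,u[t-1],\,u[t])\in T\qquad\text{for all }0\le t<|u|.\]
\end{definition}

\begin{lemma}\label{lem:tm}
For each deterministic one-tape Turing machine there is a rule $T$ with the following property. From an input $x$, one can build in polynomial time a deterministic automaton for a language $L_x$. If $M\ge|x|+2$ and the machine uses fewer than $M$ cells on $x$, then it accepts $x$ if and only if $L_x$ contains a $(T,M)$-consistent word.
\end{lemma}
\begin{proof}
We take the tape to be one-way infinite, and repeat a halting configuration forever. Write a configuration as $\$$ followed by $M-1$ cells, with the state in the scanned cell. Let $z$ be the concatenation of the successive configurations. There is a function $g$, depending only on the machine, such that $g(\cdot,\$,\cdot)=\$$ and
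\[z[t]=g(z[t-M-1],z[t-M],z[t-M+1])\qquad(t\ge M).\]
The value of $z[-1]$ is irrelevant.

A letter other than $\flat$ is a triple of symbols, with an optional flag. The letter at $t$ is meant to be $(z[t-1],z[t],z[t+1])$, flagged when $t<M$. The rule contains $(\xi,\eta,\zeta)$ if all of the following hold:
\begin{itemize}
\item $\zeta\ne\flat$, and $\zeta$ is flagged exactly when $\xi=\flat$;
\item if $\eta\neq\flat$, the last two symbols of $\eta$ are the first two of $\zeta$;
\item if $\xi\ne\flat$, the middle symbol of $\zeta$ is $g(\xi)$.
\end{itemize}
A word is in $L_x$ if the middle symbols of its flagged letters spell a prefix of the initial configuration continued by blanks, and some middle symbol carries the accepting state.

In a consistent word of $L_x$, the flagged positions are those below $M$, and by induction the middle symbol at $t$ is $z[t]$. So the machine accepts. Conversely, if it accepts, a long enough prefix of the intended word is consistent and lies in $L_x$.
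\end{proof}

Let $f(M)=M2^M$. We reduce consistency at distance $f(M)$ to consistency at distance $M$ by means of a counter.

Let $\Delta=\{\flat,\sharp\}\cup\{0,1\}^3$. The word $\mathrm{cnt}_M$, of length $f(M)$, lists the numbers $0,\dots,2^M-1$ in blocks of $M$ bits, least significant bit first. A bit $b$ is written $(s,b,c)$. Here $s=1$ marks the start of a block, and $c=1$ means that all earlier bits of the block are $1$. The rule $T_\Delta$ contains $(\xi,\eta,\zeta)$ in the following cases:
\begin{itemize}
\item $\eta=\flat$ and $\zeta\in\{\flat,(1,0,1)\}$;
\item $\eta=\zeta=\sharp$;
\item $\eta=(s',b',c')$ and
\[\zeta=\begin{cases}
(0,0,0)&\text{if }\xi=\flat,\\
(0,b\oplus c,b'c')&\text{if }\xi=(0,b,c),\\
(1,b\oplus c,1)&\text{if }\xi=(1,b,c)\text{ and }b'c'=0,\\
\sharp&\text{if }\xi=(1,b,c)\text{ and }b'c'=1.
\end{cases}\]
\end{itemize}
The words $\flat^i\,\mathrm{cnt}_M\,\sharp\sharp\cdots$ with $i\ge0$ obey this rule at distance $M$. After the first letter other than $\flat$, the rule leaves no choice. So the $(T_\Delta,M)$-consistent words are exactly the finite prefixes of these words.

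\begin{lemma}\label{lem:step}
For each rule $T$ over $\Gamma$ there is a regular language $\Bad_T\subseteq(\Gamma\times\Delta)^*$ with the following property. For all $M\ge1$, a word $u$ is $(T,f(M))$-consistent if and only if there is no $(T_\Delta,M)$-consistent word $v$ of the same length with $(u,v)\in\Bad_T$.
\end{lemma}
\begin{proof}
Put $(u,v)$ in $\Bad_T$ if $v$ has a first letter other than $\flat$, at a position $i$, and one of the following holds:
\begin{enumerate}
\item $v$ has a first $\sharp$, at a position $t$, and $(u[i],u[t-1],u[t])\notin T$;
\item $i=0$, and $(\flat,u[t-1],u[t])\notin T$ for some $t$ with $v[t]\in\{0,1\}^3$.
\end{enumerate}
A finite automaton checks this. Suppose that $v$ is consistent. Then $t=i+f(M)$ in the first case and $t<f(M)$ in the second, so $u$ is inconsistent. Conversely, let $u$ violate $T$ at $t$. Take for $v$ the prefix of length $|u|$ of $\flat^i\,\mathrm{cnt}_M\,\sharp\sharp\cdots$, with $i=\max(0,t-f(M))$.
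\end{proof}

\subsection{Quantifier-free updates provide a doubly exponential memory}\label{sec:memory}

We now turn the running example into a \emph{monitor}, which reads a word and checks its consistency.

\begin{lemma}\label{lem:monitor}
Fix a rule $T$ over $\Gamma$. Given $k\ge2$, let $N=2^{k!}$. In time polynomial in $k$, one can build an automatic structure and unquantified events with preconditions of block depth at most $1$, as follows. The signature has $|\Gamma|+4$ predicates of arity $k$, and propositions that include $\rdy$ and $\ok$. There are two \emph{ticks}, exactly one of which is executable at any time. There is an \emph{input} $\inp_\gamma$ for each $\gamma\in\Gamma$, which is always executable. For some number $\delta$, every executable sequence of events satisfies:
\begin{enumerate}
\item if $\rdy$ holds at the end, then $\ok$ holds if and only if the word spelled by the inputs is $(T,N)$-consistent;
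\item if $\delta$ ticks occur just before each input and just before the end, then $\rdy$ holds at the end.
\end{enumerate}
The same holds for $N=2^k$ with $O(k)$ unary predicates in place of those of arity $k$.
\end{lemma}
\begin{proof}
We use the predicate $A$ of Example~\ref{ex:address}, and initially empty predicates $X$, $H$, $H'$ and $F_\gamma$ for $\gamma\in\Gamma$.

\emph{Programs.} By a program we mean a deterministic Turing machine with polynomially many cells and states, extended in two ways. Each state performs one quantifier-free assignment, possibly a trivial one. Transitions may depend on the truth of $\exists\bar y\,X(\bar y)$.

As in \cite{Byl94}, we record its configuration with one proposition for each state, each head position, and each pair of a cell and a symbol. The two ticks have preconditions $\exists\bar y\,X(\bar y)$ and its negation, and update these propositions by one step of the machine. Their postcondition for a predicate $P$ of arity $k$ is $\bigvee_s(s\wedge\varphi_{s,P})$, where $s$ ranges over the states and $\varphi_{s,P}$ is the value that state $s$ gives to $P$. All these postconditions are quantifier-free and of polynomial size.

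A program can test whether a quantifier-free formula has a solution, by assigning it to $X$. It can loop over $S_k$ in lexicographic order, since a permutation fits on its tape. By Example~\ref{ex:permute}, it can perform $X:=A_\pi$ for the current $\pi$.

\emph{The memory.} Read an address as a number of $k!$ bits, the first permutation being the least significant. \emph{Cell} $t$ is the set of tuples with address $t$. By Lemma~\ref{lem:address}, all $N$ cells are nonempty. We maintain that $H$ is exactly one cell, the current one, and that $F_\gamma$ is the union of the cells that hold the letter $\gamma$. There are four operations.
\begin{itemize}
\item \emph{Initialize.} Set $F_\flat:=\mathit{true}$ and $H:=\mathit{true}$. For each $\pi$, set $H:=H\wedge\neg A_\pi$.
\item \emph{Read.} Find the letter $\gamma$ for which $H\wedge F_\gamma$ has a solution.
\item \emph{Write $\gamma$.} Set $F_\gamma:=F_\gamma\vee H$, and $F_\beta:=F_\beta\wedge\neg H$ for all $\beta\neq\gamma$.
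\item \emph{Advance.} Set $H':=\mathit{true}$, and set a carry $c$ to $1$. For each $\pi$ in order, let $b=1$ if $H\wedge A_\pi$ has a solution and $b=0$ otherwise. Intersect $H'$ with $A_\pi$ if $b\oplus c=1$ and with $\neg A_\pi$ otherwise, and replace $c$ by $bc$. After the loop, set $H:=H'$.
\end{itemize}
In the last operation, $b$ is bit $\pi$ of the current address, because the current cell is nonempty. So the operation moves from cell $t$ to cell $t+1$ modulo $N$. The program never stores a whole address on its tape.

\emph{The monitor.} The program initializes the memory, sets $\ok$, and enters a waiting state, whose proposition is $\rdy$. Ticks change nothing there. If $\rdy$ holds, $\inp_\gamma$ starts the following routine. Read a letter $\xi$, and clear $\ok$ unless $(\xi,\eta,\gamma)\in T$, where $\eta$ is the previous input or $\flat$ if there is none. Then write $\gamma$, advance, and return to the waiting state. If $\rdy$ fails, $\inp_\gamma$ sends the program to a sink state, so that $\rdy$ never holds again.

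When input number $t$ of a word $u$ is processed, the current cell is $t\bmod N$ and holds $u[t-N]$. This proves item 1. All loops have bounded length, so some $\delta$ bounds the running times of the initialization and of the routine. This proves item 2.

For the unary variant, replace the relations $A_\pi$ by $k$ predicates $A_i(y)$, stating that the $i$-th letter of $y$ is $1$.
\end{proof}

\subsection{$\EPP(d,1,0)$ is $(d+2)$-EXPSPACE-hard}\label{sec:modal}

\begin{proposition}\label{prop:modal}
Fix $d$ and a rule $T$. Given $k\ge2$ and a deterministic automaton for a language $L$, let $N=2^{k!}$. In time polynomial in $k$ and the automaton, one can build an instance of $\EPP(d,1,0)$ that is positive if and only if $L$ contains a $(T,f^d(N))$-consistent word. Every plan is at least as long as the shortest such word. There are two agents, and all their relations are equivalences. The same holds for $N=2^k$ with arities at most $1$.
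\end{proposition}
\begin{proof}
Let $T_0=T$, with alphabet $\Gamma_0$. For $i\ge1$, let $T_i=T_\Delta$ and $\Gamma_i=\Delta$. Let $\Gamma_{-1}$ be a singleton.

\emph{Worlds and events.} The worlds are $w_0,\dots,w_d$, and plans start from $w_0$. Each carries the initial structure of the monitor for $T_d$. A proposition $\ell_i$ holds only in $w_i$ and never changes. The events of \emph{level} $i$ have $\ell_i$ as a conjunct of their precondition. They are ticks and inputs $\inp^i_{\beta,\gamma}$, for $\beta\in\Gamma_{i-1}$ and $\gamma\in\Gamma_i$. A history from $w_i$ thus spells a \emph{first word} over $\Gamma_{i-1}$ and a \emph{second word} over $\Gamma_i$. Its \emph{schedule} is its pattern of ticks and inputs.

Using further propositions, the inputs run a deterministic automaton. At level $0$ it checks that the second word is in $L$. At level $i\ge1$ it checks that the pair of words is in $\Bad_{T_{i-1}}$. A propositional formula $\acc$ says that this automaton accepts. At each level below $d$ there is a single tick, which has no effect. At level $d$ the ticks are those of the monitor, and $\inp^d_{\beta,\gamma}$ also acts as its input $\inp_\gamma$.

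\emph{Agents.} For $i<d$, let $a_i$ be the first agent if $i$ is even and the second if $i$ is odd. Agent $a_i$ has the following equivalence classes:
\begin{itemize}
\item the worlds $w_i$ and $w_{i+1}$;
\item all ticks of levels $i$ and $i+1$;
\item for each $\gamma\in\Gamma_i$, all inputs of the forms $\inp^i_{\beta,\gamma}$ and $\inp^{i+1}_{\gamma,\gamma'}$.
\end{itemize}
All remaining classes are singletons. The pairs $\{i,i+1\}$ of one agent are disjoint, so these are equivalence relations.

Let $h$ be a history of level $i<d$ with second word $u$. The histories of level $i+1$ that $a_i$ relates to $h$ are those with the schedule of $h$ and with first word $u$. Within a level, inputs are always executable and exactly one tick is. Hence there is exactly one such history for each second word in $\Delta^{|u|}$.

\emph{The goal.} Let $\psi_d=\ok$ and $\chi_d=\rdy$. For $i<d$, let
\[\psi_i=\neg\widehat K_{a_i}(\ell_{i+1}\wedge\acc\wedge\psi_{i+1}),\qquad \chi_i=K_{a_i}(\ell_{i+1}\rightarrow\chi_{i+1}).\]
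The goal is $\acc\wedge\psi_0\wedge\chi_0$. Its last conjunct forces the plan to leave the monitors enough time.

We claim the following for every history of level $i$ that satisfies $\chi_i$: it satisfies $\psi_i$ if and only if its second word is $(T_i,f^{d-i}(N))$-consistent. For $i=d$, this is Lemma~\ref{lem:monitor}(1). For $i<d$, all related histories of level $i+1$ satisfy $\chi_{i+1}$. The claim then follows from the induction hypothesis, the description of these histories, and Lemma~\ref{lem:step}.

So the inputs of any plan spell a $(T,f^d(N))$-consistent word of $L$. Conversely, spell such a word at level $0$, with $\delta$ ticks before each input and at the end. Every history of level $d$ with this schedule satisfies $\rdy$, by Lemma~\ref{lem:monitor}(2). Hence $\chi_0$ holds, and so does the goal.
\end{proof}

For $k\ge4$ we have $k!\ge2^k$, so $f^d(2^{k!})\ge\exp_{d+2}(k)$. Apply Lemma~\ref{lem:tm}, with $k$ a large enough polynomial in $|x|$. It shows that $\EPP(d,1,0)$ is $(d+2)\ES$-hard. With $N=2^k$, it shows $(d+1)\ES$-hardness for arity $1$.

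Now take $T=T_\Delta$ and $L=\Delta^*\sharp\Delta^*$. The shortest consistent word of $L$ has length $f^{d+1}(2^{k!})+1>\exp_{d+2}(k!)$. Since $|\Delta|=10$, the monitor has $14$ predicates of arity $k$. Together with Proposition~\ref{prop:short}, this proves our first theorem.

\begin{theorem}\label{th:length}
Fix $d,r\ge0$.
\begin{enumerate}
\item For every $k\ge2$ there is a positive instance of $\EPP(d,1,0)$ of size $k^{O(1)}$, with $14$ predicates of arity $k$ and otherwise only propositions, whose plans are all longer than $\exp_{d+2}(k!)$.
\item For every $q$, every positive instance of $\EPP(d,q,r)$ of size $n$ and arity at most $k\ge1$ has a plan of length at most $\exp_{d+2}(O(nk^k))$.
\end{enumerate}
For $n=k^{O(1)}$, both bounds are $\exp_{d+3}\bigl((1+o(1))\,k\log_2k\bigr)$.
\end{theorem}

\subsection{$\EPP(0,q,r)$ is $(q+r)$-EXPSPACE-hard}\label{sec:quant}

In this reduction the plan is short. Its first $k$ events build a conjunction of $2^k$ atomic formulas, which gains one exponential over static model checking.

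\begin{proposition}\label{prop:quant}
Fix $q\ge1$, $r\ge0$ and a rule $T$, and let $j=q+r-1$. Given $k\ge2$ and a deterministic automaton for $L$, let $N=2^k$. In time polynomial in $k$ and the automaton, one can build a one-world instance of $\EPP(0,q,r)$ that is positive if and only if $L$ contains a $(T,f^j(N))$-consistent word. The same holds for $N=k$ with arities at most $2$.
\end{proposition}
\begin{proof}
Define $T_i$ and $\Gamma_i$ as in the previous proof. The domain is $(\Gamma_0\cup\Delta\cup\{0,1\})^*$. Write $\hat u$ for the word $u$ with each letter repeated $k$ times. The predicate $\hat L$ holds of the words $\hat u$ with $u\in L$. For $1\le i\le j$, the predicate $B_i$ holds of the pairs $(\hat u,\hat v)$ with $(u,v)\in\Bad_{T_{i-1}}$. These have automata of polynomial size.

\emph{Rulers.} For $0\le i<k$ and $b\in\{0,1\}$, the \emph{ruler} $y_{i,b}$ for a word $\hat u$ is a binary word of the same length. It has a $1$ exactly at the positions $kt+i$ such that bit $i$ of $t$ equals $b$.

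A quantifier-free formula $\mathrm{Rul}(z,\bar y)$ says that $\bar y$ is the tuple of the $2k$ rulers for $z$. It is a conjunction of $2k$ binary predicates, each of which determines one ruler:
\begin{itemize}
\item $y_{0,1}$ is determined by the length of $z$, since bit $0$ alternates;
\item $y_{i+1,1}$ is determined by $y_{i,1}$, since bit $i+1$ starts at $0$ and flips exactly when bit $i$ goes from $1$ to $0$;
\item $y_{i,0}$ is determined by $y_{i,1}$, by complementing the positions $kt+i$.
\end{itemize}
Each automaton stores the position modulo $k$ and a bounded number of bits.

\emph{The changing predicate.} We define the initial value of a predicate $C(z,\bar y)$ of arity $2k+1$. It requires that $z=\hat u$ for some $u\in\Gamma_j^*$, and that the $y_{i,b}$ be binary words of length $|z|$. It also requires that, at position $kt+i$, exactly one of these words have a $1$, namely $y_{i,0}$ or $y_{i,1}$. Call $t$ \emph{selected} if $y_{i,1}[kt+i]=1$ for all $i$. The last requirement is that $(\xi,u[t-1],u[t])\in T_j$ for each selected $t$. Here $\xi$ is the letter of $u$ at the previous selected index, or $\flat$ if there is none.

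An automaton for $C$ stores the position modulo $k$, three letters and one bit. It uses only $2k|\Gamma_j|$ different columns, so its size is polynomial.

Let $\bar y$ be the rulers for $\hat u$, and exchange $y_{i,0}$ with $y_{i,1}$ for the indices $i$ in some set. The selected indices then form one residue class modulo $2^k$, and each class arises from one such set. So $u$ is $(T_j,2^k)$-consistent if and only if $C$ holds for all $2^k$ ways of exchanging.

\emph{Events.} Propositions force the following $k+r$ events to occur once each, in order. The last event sets a proposition $\mathit{done}$. First, for $i=0,\dots,k-1$, comes
\[C(z,\bar y):=C(z,\bar y)\wedge C(z,\bar y^{(i)}),\]
where $\bar y^{(i)}$ is $\bar y$ with $y_{i,0}$ and $y_{i,1}$ exchanged. After these events, $C$ is the conjunction over all ways of exchanging. Then, for the $r$ values $i=j,j-1,\dots,q$, comes the quantified event
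\[C(z,\bar y):=\neg\exists z'\,\bigl(B_i(z,z')\wedge C(z',\bar y)\bigr).\]
Words related by $B_i$ have the same length, and hence the same rulers. By Lemma~\ref{lem:step}, for $u\in\Gamma_{q-1}^*$, the final $C$ holds of $\hat u$ and its rulers if and only if $u$ is $(T_{q-1},f^r(N))$-consistent.

\emph{The goal.} Let $\varphi_{q-1}=C(z_{q-1},\bar y)$. For $i<q-1$, let
\[\varphi_i=\neg\exists z_{i+1}\,\bigl(B_{i+1}(z_i,z_{i+1})\wedge\varphi_{i+1}\bigr).\]
The goal is
\[\mathit{done}\wedge\exists z_0\bar y\,\bigl(\hat L(z_0)\wedge\mathrm{Rul}(z_0,\bar y)\wedge\varphi_0\bigr).\]
It has block depth $q$. By $q-1$ further uses of Lemma~\ref{lem:step}, it holds after the last event if and only if $L$ contains a $(T,f^j(N))$-consistent word.

For $N=k$, do not repeat letters, and omit the rulers. For each residue $s$ modulo $k$, a unary predicate $C_s$ checks $T_j$ at distance $k$ at the positions congruent to $s$. Its automaton has $O(k)$ states. One event $C:=\bigwedge_sC_s$ replaces the first $k$ events, and the rest is unchanged.
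\end{proof}

We have $f^j(2^k)\ge\exp_{q+r}(k)$ and $f^j(k)\ge\exp_{q+r-1}(k)$. By Lemma~\ref{lem:tm}, $\EPP(0,q,r)$ is $(q+r)\ES$-hard, and it is $(q+r-1)\ES$-hard for arity $2$. The latter bound is essentially the static one of \cite{Kus09}.

The instances built here and in Section~\ref{sec:modal} are instances of $\EPP(d,q,r)$ with the same answers. With Proposition~\ref{prop:upper}, we obtain our second theorem.

\begin{theorem}\label{th:complexity}
For all $d,r\ge0$ and $q\ge1$, the problem $\EPP(d,q,r)$ is $\max(d+2,\,q+r)\ES$-complete. Restricted to arities at most a fixed $k\ge2$, it is $\max(d+1,\,q+r-1)\ES$-complete. Hardness holds with two agents whose relations are equivalences.
\end{theorem}

\section{Conclusion and Future work}\label{sec:conclusion}

The finiteness argument of \cite{NP22} is essentially optimal. A shortest plan for a non-modal goal never repeats an interpretation. So Theorem~\ref{th:length} gives quantifier-free action models of size $k^{O(1)}$ that reach more than $\exp_2(k!)$ interpretations, against the upper bound $\exp_2(k^{k+O(1)})$. Likewise, the automaton of all plans obtained in \cite{NP22} may need more than $\exp_{d+2}(k!)$ states, however it is built.

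Their decision procedure, on the other hand, can be improved by treating knowledge and quantifiers separately, and Theorem~\ref{th:complexity} says exactly how far. That theorem also describes the passage from their decidable case to their undecidable one. Once $q+r\ge d+2$, each further occurrence of a quantified event costs exactly one exponential of space, while the tower that bounds plan length keeps its height.

Our hardness results for unbounded arity use automata with few transitions over a large alphabet of columns. They do not apply if inputs must contain complete transition tables, although the results for bounded arity do. It remains to determine the complexity when the initial relations are instead given by formulas over a fixed structure, such as Presburger arithmetic. Lemma~\ref{lem:monitor} suggests that the number of addresses those formulas can realize will be the deciding quantity.

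\begin{thebibliography}{BMM19}
\bibitem[AMP14]{AMP14} G.~Aucher, B.~Maubert, and S.~Pinchinat. Automata techniques for epistemic protocol synthesis. In \emph{Strategic Reasoning}, 2014. arXiv:1404.0844.
\bibitem[AV95]{AV95} S.~Abiteboul and V.~Vianu. Computing with first-order logic. \emph{Journal of Computer and System Sciences}, 50(2), 1995.
\bibitem[BA11]{BA11} T.~Bolander and M.~B. Andersen. Epistemic planning for single- and multi-agent systems. \emph{Journal of Applied Non-Classical Logics}, 21(1), 2011.
\bibitem[BMM19]{BMM19} L.~Bozzelli, B.~Maubert, and A.~Murano. The complexity of model checking knowledge and time. In \emph{IJCAI}, 2019.
\bibitem[Byl94]{Byl94} T.~Bylander. The computational complexity of propositional STRIPS planning. \emph{Artificial Intelligence}, 69, 1994.
\bibitem[ENS95]{ENS95} K.~Erol, D.~S. Nau, and V.~S. Subrahmanian. Complexity, decidability and undecidability results for domain-independent planning. \emph{Artificial Intelligence}, 76, 1995.
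\bibitem[HP23]{HP23} C.~Haase and R.~Pi\'orkowski. Universal quantification makes automatic structures hard to decide. arXiv:2306.10432, 2023.
\bibitem[Koz77]{Koz77} D.~Kozen. Lower bounds for natural proof systems. In \emph{FOCS}, 1977.
\bibitem[Kus09]{Kus09} D.~Kuske. Theories of automatic structures and their complexity. In \emph{Conference on Algebraic Informatics}, 2009.
\bibitem[LAR20]{LAR20} A.~Occhipinti Liberman, A.~Achen, and R.~K. Rendsvig. Dynamic term-modal logics for first-order epistemic planning. \emph{Artificial Intelligence}, 286, 2020.
\bibitem[LR20]{LR20} A.~Occhipinti Liberman and R.~K. Rendsvig. Decidability results in first-order epistemic planning. In \emph{IJCAI}, 2020.
\bibitem[Mey98]{Mey98} R.~van der Meyden. Common knowledge and update in finite environments. \emph{Information and Computation}, 140(2), 1998.
\bibitem[NP22]{NP22} C.~Neyrand and S.~Pinchinat. On the role of postconditions in dynamic first-order epistemic logic. arXiv:2205.00876, 2022.
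\bibitem[Sto74]{Sto74} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem[Vil92]{Vil92} R.~Villemaire. The theory of $\langle\mathbb N,+,V_k,V_l\rangle$ is undecidable. \emph{Theoretical Computer Science}, 106(2), 1992.
\bibitem[YWL13]{YWL13} Q.~Yu, X.~Wen, and Y.~Liu. Multi-agent epistemic explanatory diagnosis via reasoning about actions. In \emph{IJCAI}, 2013.
\end{thebibliography}

\end{document}
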